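\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\polylog}{\mathrm{polylog}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}

\begin{document}
\title{Tight Bounds on Learning DNF with Unions of Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hellerstein, Kletenik, Sellie and Servedio showed that properly learning polynomial-size DNF from equivalence queries has time and query complexity $2^{\tilde\Theta(\sqrt n)}$. We determine how far these bounds improve when the terms of a hypothesis may be arbitrary halfspaces. The query complexity drops to $2^{\tilde\Theta(n^{1/3})}$. The lower bound is unconditional, holds even with membership queries, and extends to a nearly tight tradeoff between the number and the size of queries. The exponent of the running time does not drop: under the Exponential Time Hypothesis, time $2^{n^{1/2-\epsilon}}$ is impossible, even for read-once monotone DNF.
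\end{abstract}

\section{Introduction}

One of the first discoveries about Angluin's equivalence query (EQ) model~\cite{Ang88} was that the form of the hypotheses matters. DNF formulas cannot be learned with polynomial query complexity using DNF hypotheses~\cite{Ang90}, although they can be using depth-three hypotheses~\cite{BCG}. Here query complexity accounts for both the number and the size of the queries.

Hellerstein, Kletenik, Sellie and Servedio~\cite{HKSS} determined the cost of using DNF hypotheses. Their seed algorithm learns polynomial-size DNF in time $2^{\tilde O(\sqrt n)}$. They also proved a tradeoff: with $n^{\Theta(k)}$ queries, hypotheses of $2^{\Theta(n/k)}$ terms are necessary and sufficient. Thus the query complexity is $2^{\Theta(\sqrt{n\log n})}$. This is well above the $2^{\tilde O(n^{1/3})}$ running time of Klivans and Servedio~\cite{KS}, whose hypotheses are polynomial threshold functions of degree $\tilde O(n^{1/3})$.

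In this paper we ask how far the bounds of~\cite{HKSS} can be improved if the terms of a hypothesis are replaced by halfspaces. Their lower bound says nothing about such hypotheses. It rests on the difficulty of separating assignments of high Hamming weight from those of low weight, which a single halfspace can do. Alekhnovich et al.~\cite{ABFKP} showed that DNF cannot be PAC-learned by unions of halfspaces in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. Ghoshal and Saket~\cite{GS} proved NP-hardness of learning 2-term DNF by functions of constantly many halfspaces. We know of no earlier unconditional superpolynomial lower bound for learning DNF by unions of halfspaces.

We show that halfspaces change the tradeoff from $n/k$ to $n/k^2$. With $n^{O(k)}$ equivalence queries, unions of $\mathrm{poly}(n)\,2^{O(n\log k/k^2)}$ halfspaces suffice (Theorem~\ref{thm:upper}). For $k\ge\log n$, unions of $2^{\Omega(n/k^2)}$ halfspaces are necessary (Theorem~\ref{thm:lower}). Consequently the query complexity of learning polynomial-size DNF lies between
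\[
2^{\Omega(n^{1/3}\log^{2/3}n)}\qquad\text{and}\qquad 2^{O(n^{1/3}\log n)} .
\]
The upper bound uses only very simple halfspaces, each a term together with one bound on a Hamming distance. The lower bound allows arbitrary real weights.

The lower bound also allows membership queries. The closest published result of this kind is due to Hellerstein and Raghavan~\cite{HR}, who ruled out polynomial query complexity for learning $s$-term DNF with DNF hypotheses of $s^{1+\epsilon}$ terms, for some $\epsilon>0$. The exponent $1/3$ also appears in the sign-rank bound of Razborov and Sherstov~\cite{RS}, but that bound concerns a single threshold over a fixed set of features. In our setting every target is itself a small hypothesis.

Our learning algorithm is not computationally efficient, and we show that this is unavoidable. Under the Exponential Time Hypothesis (ETH), no EQ algorithm using unions of halfspaces runs in time $2^{O(n^{1/2-\epsilon})}$ (Theorem~\ref{thm:time}). So for these hypotheses the optimal exponent is $1/3$ for query complexity, while under ETH it is $1/2$ for time and is attained by the seed algorithm.

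\section{Preliminaries}

We view a \emph{term} as a set of literals, and say that it \emph{covers} the assignments that satisfy it. An $s$-term DNF is an OR of at most $s$ terms. A \emph{halfspace} covers the $x\in\{0,1\}^n$ with $\sum_i c_ix_i\ge c_0$, for some reals $c_0,\dots,c_n$. A \emph{union of halfspaces} is an OR of halfspaces, and its \emph{size} is their number. Logarithms written $\log$ are binary. The learning models are specified in Appendix~\ref{app:models}.

Both of our lower bounds use the following consequence of linearity of expectation.

\begin{fact}\label{fact:mean}
Let $x$ and $z$ be random assignments with $\E[x]=\E[z]$. No halfspace covers $x$ with probability 1 and $z$ with probability 0.
\end{fact}

Both also use $M$ disjoint \emph{blocks} of $m$ variables each. A block is \emph{intact} under an assignment if all of its variables are 1, and \emph{broken} otherwise. For a set $S$ of blocks, $x^S$ sets every variable in the blocks of $S$ to 0, and leaves the other blocks intact.

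\section{Guarded terms}

Our hypotheses are built from the following objects.

\begin{definition}
A \emph{guarded term} is given by sets of literals $T\subseteq L$ and a number $b\ge0$. It covers $x$ if $x$ satisfies $T$ and falsifies at most $b$ literals of $L$.
\end{definition}

A guarded term is a halfspace. Give weight $b+1$ to the literals of $T$ and weight 1 to the other literals of $L$, and require the falsified literals to have total weight at most $b$.

For a distribution $\mu$ on terms, let $\mu(x)$ be the probability that a term drawn from $\mu$ covers $x$. The next lemma replaces a random term by a single guarded term.

\begin{lemma}\label{lem:cover}
{\bf (Covering lemma)} Let $k\ge2$ be an integer, let $0<\alpha\le1/2$, and let $\theta=\alpha^{2k+2}/16$. Let $U$ be a nonempty set of assignments with $\mu(x)\ge\alpha$ for all $x\in U$. Then some guarded term covers no $z$ with $\mu(z)\le\theta$, and covers a fraction at least
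\[
\frac{\alpha}{32}\cdot 2^{-6n\log(2k)/k^2}
\]
of $U$.
\end{lemma}

The proof applies dependent random choice (cf.~\cite{FS}) twice, first to examples and then to terms. The first step reduces to a small Hamming ball by guessing examples, as in the agnostic learner for disjunctions of Diakonikolas, Kane and Ren~\cite{DKR}. They then apply polynomial regression on the ball. We use only that the ball is small.

\begin{proof}
Let $b=2n/k$. Draw $T\sim\mu$ and uniform $x^0,\dots,x^k\in U$, all independently. Let $u(T)$ be the fraction of $U$ covered by $T$, and let $W_j=\E[u(T)^j]$. Then $W_1\ge\alpha$, so $W_k\ge\alpha^k$ by convexity. Also $W_{k+1}\ge W_1W_k\ge\alpha W_k$, since $u(T)$ and $u(T)^k$ have nonnegative covariance.

Let $d_j$ count the coordinates on which $x^j$ differs from all of the other $k$ points. As $k\ge2$, each coordinate is counted for at most one $j$, so $\sum_jd_j\le n$. Hence at least half of the indices have $d_j\le b$. By symmetry,
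\[
\Pr[T\text{ covers }x^0,\dots,x^k\text{ and }d_0\le b]\ \ge\ W_{k+1}/2\ \ge\ \alpha W_k/2 .
\]
Given $x^1,\dots,x^k$, let $\gamma$ be the conditional probability of this event, and let $\beta\ge\gamma$ be the conditional probability that $T$ covers $x^1,\dots,x^k$. Since $\E[\beta]=W_k$, we have $\E[\gamma-\alpha\beta/4]\ge\alpha^{k+1}/4$. We can therefore fix $x^1,\dots,x^k$ so that
\[
\beta\ge\alpha^{k+1}/4\qquad\text{and}\qquad\gamma/\beta\ge\alpha/4 .
\]

Let $L$ be the set of literals satisfied by all of $x^1,\dots,x^k$. Call an assignment \emph{near} if it falsifies at most $b$ literals of $L$. Thus $x^0$ is near exactly when $d_0\le b$. Let $\mu'$ be $\mu$ conditioned on $T\subseteq L$, an event of probability $\beta$. Draw $T_1,\dots,T_t$ independently from $\mu'$, where
\[
t=\left\lceil\frac{b\log(2k)+1}{k\log(1/\alpha)}\right\rceil ,
\]
and let $g$ be the guarded term given by $T_1\cup\dots\cup T_t$, $L$ and $b$. By convexity, the expected fraction of $U$ covered by $g$ is
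\[
\E_{x\in U}\Big[\big(\mathbf 1[x\text{ is near}]\,\mu'(x)\big)^t\Big]\ \ge\ (\gamma/\beta)^t\ \ge\ (\alpha/4)^t .
\]

If $\mu(z)\le\theta$, then $\mu'(z)\le\theta/\beta\le\alpha^{k+1}/4$. Whether $g$ covers $z$ depends only on the set of literals of $L$ that $z$ falsifies. For near $z$ there are at most $(en/b)^b\le(2k)^b$ such sets. So the probability that $g$ covers some $z$ with $\mu(z)\le\theta$ is at most
\[
(2k)^b\alpha^{kt}(\alpha/4)^t\ \le\ \tfrac12(\alpha/4)^t .
\]
Subtracting, we see that some outcome $g$ covers no such $z$ and covers a fraction at least $\frac12(\alpha/4)^t$ of $U$. Finally, $\alpha/4\ge\alpha^3$ gives
\[
\tfrac12(\alpha/4)^t\ \ge\ \frac\alpha8\,\alpha^{3(t-1)}\ \ge\ \frac\alpha8\,2^{-3(b\log(2k)+1)/k}\ \ge\ \frac{\alpha}{32}\,2^{-6n\log(2k)/k^2}.\qedhere
\]
\end{proof}

\section{EQ-learning DNF using guarded terms}

As in~\cite{BCG,HKSS}, we choose each hypothesis so that every possible counterexample eliminates a noticeable fraction of the remaining candidates.

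Represent an $s$-term DNF as a sequence of exactly $s$ sets of literals. There are $4^{ns}$ such sequences. Let $\mathcal C$ be the set of those consistent with the counterexamples received so far. Let $\mu$ be the distribution of a uniformly random term of a uniformly random member of $\mathcal C$. Put $\alpha=1/(2s)$ and $\theta=\alpha^{2k+2}/16$.

Let $Y$ be the set of assignments accepted by at least half of $\mathcal C$, and let $Z$ be the set of those accepted by at most a $\theta$ fraction of $\mathcal C$. Then $\mu(x)\ge\alpha$ on $Y$ and $\mu(z)\le\theta$ on $Z$. Apply Lemma~\ref{lem:cover} repeatedly, taking $U$ to be the part of $Y$ that is not yet covered. Since $|Y|\le2^n$, after $O(ns)\cdot2^{6n\log(2k)/k^2}$ steps we have a union $h$ of guarded terms that covers all of $Y$ and none of $Z$. The algorithm finds such an $h$ by exhaustive search and asks an equivalence query with it.

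A positive counterexample lies outside $Y$, so it eliminates more than half of $\mathcal C$. A negative counterexample lies outside $Z$, so it eliminates more than a $\theta$ fraction. The target is never eliminated, and hence there are at most $\theta^{-1}\ln 4^{ns}$ counterexamples. This gives our upper bound.

\begin{theorem}\label{thm:upper}
For every integer $k\ge2$, $s$-term DNF can be learned with $O(ns\,(2s)^{2k+2})$ equivalence queries, each of which is a union of $O(ns)\cdot2^{6n\log(2k)/k^2}$ guarded terms.
\end{theorem}

\section{A matching tradeoff for unions of arbitrary halfspaces}

We now show that arbitrary weights and membership queries together cannot improve Theorem~\ref{thm:upper} by much. We have not tried to optimize constants.

\begin{theorem}\label{thm:lower}
There are constants $c,C>0$ such that the following holds for all large $n$, all $s\ge n^C$, and all integers $k$ with $\log n\le k\le c\sqrt n$. Suppose an algorithm, possibly randomized, learns $s$-term DNF from membership and equivalence queries using unions of at most $2^{cn/k^2}$ halfspaces. Then it makes at least $s^{k/10}/2$ queries in the worst case.
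\end{theorem}

Taking $k=\lceil(n/\log s)^{1/3}\rceil$ here, and $k=\lceil(n\log n/\log s)^{1/3}\rceil$ in Theorem~\ref{thm:upper}, yields the following.

\begin{corollary}
Let $n^C\le s\le2^{n/\log^3n}$. With or without membership queries, the query complexity of learning $s$-term DNF using unions of halfspaces is
\[
2^{\Omega(n^{1/3}\log^{2/3}s)}\qquad\text{and}\qquad2^{O(n^{1/3}\log^{2/3}s\,\log^{1/3}n)} .
\]
\end{corollary}

To prove the theorem we construct a total function $F$ that is not a small union of halfspaces, but that agrees with a random small DNF at each point with overwhelming probability. As in~\cite{Ang90,HKSS}, a random monotone DNF can tell few broken blocks from many. A halfspace has trouble doing so, because a few blocks full of zeros can have the same mean as many blocks with one zero each.

To handle membership queries, we require each input to carry a proof that its number of broken blocks is one of two values. Inputs with a faulty proof get a fixed label. Signatures play this role in the work of Angluin and Kharitonov~\cite{AK}. Our proofs are solutions to modular Tseitin equations on an expander (cf.~\cite{BGIP}), and need no cryptographic assumption.

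\medskip
\noindent{\bf The function $F$.}
There is a constant $d$ such that, for every large even $M$, some $d$-regular graph $G$ on $[M]$ has at least $|X|$ edges leaving each set $X$ of at most $M/2$ vertices (see~\cite{HLW}). Let $M$ be the largest power of two with $(16+2d)kM\le n$. Fix such a graph $G$, orient its edges, and put
\[
P=M/2,\qquad m=16k,\qquad a=\lfloor M/k\rfloor .
\]
For small $c$ and large $n$ we have $k\ge100$, $M/(2k)\le a\le M/100$, and $a=\Theta(n/k^2)$.

Each vertex $j$ has a block of $m$ variables. Let $y_j=1$ if this block is broken, and $y_j=0$ otherwise. Each edge $e$ has $\log P$ triples of variables, and the parities of these triples are the binary digits of a value $w_e\in\Z_P$. Since $k\ge\log n$, this uses at most $n$ variables. We ignore any others.

An assignment is \emph{legal} if at every vertex $j$,
\begin{equation}\label{eq:flow}
\sum_{e\text{ leaving }j}w_e-\sum_{e\text{ entering }j}w_e\ \equiv\ y_j-\mathbf 1[j\le a]\pmod P .
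\end{equation}
Summing over $j$ shows that a legal assignment has either $a$ or $a+P$ broken blocks. We define $F(x)=0$ if $x$ is legal and has $a+P$ broken blocks, and $F(x)=1$ otherwise.

We will twice use the following observation. On a connected graph, any prescribed net outflows that sum to $0$ modulo $P$ are realized by some edge values. These can be found by working inward from the leaves of a spanning tree.

\begin{lemma}\label{lem:random}
Let $s\ge n^{3d+2}$. There is a random $s$-term DNF $\phi$ with $\Pr[\phi(x)\ne F(x)]\le s^{-k/10}$ for every assignment $x$.
\end{lemma}

\begin{proof}
There are $P^{3d}$ settings of the variables on the edges at a vertex $j$. For each setting, the failure of (\ref{eq:flow}) is a function of $y_j$, and so is expressed by at most $m$ terms. Thus a DNF with at most $MmP^{3d}\le n^{3d+1}\le s/2$ terms covers exactly the illegal assignments.

To form $\phi$, add $\lfloor s/2\rfloor$ independent random terms. Each one chooses $t=\lfloor(k\ln s)/4\rfloor$ blocks uniformly with replacement, and requires them to be intact.

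The formula $\phi$ is always correct on illegal assignments. If $x$ has $a$ broken blocks, each random term covers it with probability at least $(1-1/k)^t\ge e^{-2t/k}\ge s^{-1/2}$. Hence $\Pr[\phi(x)=0]\le e^{-\sqrt s/3}\le s^{-k/10}$, where we used $k\le n\le s^{1/5}$. If $x$ is legal and has $a+P$ broken blocks, then $\Pr[\phi(x)=1]\le(s/2)2^{-t}\le s^{1-(k\ln2)/4}\le s^{-k/10}$.
\end{proof}

The next lemma follows from a Chernoff bound, and is proved in Appendix~\ref{app:rare}.

\begin{lemma}\label{lem:rare}
Let $1\le a\le M$ be any integers and let $S$ be a uniformly random $a$-subset of $[M]$. Let $\mathcal E$ be an event of probability $\delta>0$, which may depend on further randomness, and let $p_j=\Pr[j\in S\mid\mathcal E]$. Then at most $(4M/a)\ln(2/\delta)$ indices $j$ have $p_j<a/(8M)$.
\end{lemma}

\begin{lemma}\label{lem:hard}
Every union of halfspaces that computes $F$ has size greater than $\frac12e^{a/40}$.
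\end{lemma}

\begin{proof}
Generate a positive example of $F$ as follows. Choose a uniformly random set $S$ of $a$ blocks, and set the blocks according to $x^S$. Take edge values that solve (\ref{eq:flow}). Then choose each triple independently and uniformly among the four strings of the required parity.

It suffices to show that a halfspace $g$ that covers no negative example of $F$ covers this example with probability $\delta<2e^{-a/40}$. Suppose instead that $\delta\ge2e^{-a/40}$. From now on, let $(S,x)$ be the set and the example conditioned on the example being covered by $g$, and let $p_j=\Pr[j\in S]$. We will construct a random negative example $z$ with $\E[z]=\E[x]$, contradicting Fact~\ref{fact:mean}.

\emph{Step 1: most edges are unbiased.} Call an edge variable \emph{biased} if its mean under $x$ is outside $[1/3,2/3]$. Before the conditioning, the first variables of all the triples are independent uniform bits. Conditioning lowers their joint entropy by at most $\ln(1/\delta)\le a/40$ nats. By subadditivity of entropy and Pinsker's inequality, their means $u_i$ satisfy $\sum_i2(u_i-1/2)^2\le a/40$. So at most $18a/40$ of them are biased. The same holds for the second and for the third variables of the triples. Hence at most $2a$ edges have a biased variable. Delete these edges.

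By expansion, any union of the resulting components that has at most $M/2$ vertices has at most $2a$ vertices. If all components had at most $M/2$ vertices, then adding them one at a time would give a union of size in $(2a,4a]$, which is impossible. So some component $K$ has more than $M/2$ vertices, and therefore at least $M-2a$.

\emph{Step 2: break $P$ more blocks.} Let $J=\{j\in K:1/m\le p_j\le1/2\}$. Since $1/m\le a/(8M)$, Lemma~\ref{lem:rare} shows that at most $M/10$ blocks have $p_j<1/m$. Since $\sum_jp_j=a$, at most $2a$ blocks have $p_j>1/2$. Thus $|J|\ge0.9M-4a\ge a+P$.

Draw $(S,x)$, and let $z$ agree with $x$ on the blocks outside $J$ and on the deleted edges. Choose a uniformly random $S'\subseteq J$ of size $|S\cap J|+P$. Every $j\in J$ belongs to $S'$ with the same overall probability $\pi$, and $\pi\ge P/M=1/2$. So $p_j/\pi\in[1/m,1]$ for $j\in J$.

Make the blocks of $J\setminus S'$ intact. Fill each block $j\in S'$ either with all zeros, or with ones and a single uniformly placed zero. Mix these two options so that each variable is 0 with probability $p_j/\pi$. Then each variable of block $j$ is 0 with overall probability $p_j$, just as under $x$. Moreover, $z$ always has exactly $a+P$ broken blocks.

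\emph{Step 3: repair the proof.} The changes to the $y_j$ all lie in $K$, and they sum to $P\equiv0$. We can therefore restore (\ref{eq:flow}) by changing values only on undeleted edges.

It remains to encode the values of the undeleted edges with the right means. Consider a triple on such an edge, and let $(u_1,u_2,u_3)\in[1/3,2/3]^3$ be its mean under $x$. If even parity is required, choose $000$, $011$, $101$, $110$ with respective probabilities
\[
1-\frac{u_1+u_2+u_3}2,\quad\frac{u_2+u_3-u_1}2,\quad\frac{u_1+u_3-u_2}2,\quad\frac{u_1+u_2-u_3}2 .
\]
These are nonnegative and give mean $(u_1,u_2,u_3)$. If odd parity is required, do the same for $(1-u_1,1-u_2,1-u_3)$ and complement the result.

Now $z$ is always legal with $a+P$ broken blocks, so $F(z)=0$. Every variable has the same mean under $z$ as under $x$, which is the desired contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
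Let $C=3d+2$. Since $a=\Theta(n/k^2)$ and $n/k^2\ge1/c^2$, a small enough $c$ ensures that $2^{cn/k^2}\le\frac12e^{a/40}$. By Lemma~\ref{lem:hard}, every permitted hypothesis $h$ then differs from $F$ on some assignment. Fix one such assignment $x_h$. Draw the target $\phi$ as in Lemma~\ref{lem:random}, and let the oracle answer the query $h$ with $x_h$ whenever this is a valid counterexample.

Suppose the learner makes at most $Q$ queries, and fix its coins. Consider the run in which each membership query is answered according to $F$ and each equivalence query $h$ is answered with $x_h$. Stop this run if it exceeds the bound on the number or the size of the queries. The run does not depend on $\phi$. It involves at most $Q+1$ assignments, counting $x_h$ for the output hypothesis $h$.

If $\phi$ agrees with $F$ on all of these assignments, then the real run is the same, and the learner fails. So the learner succeeds with probability at most $(Q+1)s^{-k/10}$. For this to be at least $2/3$ we need $Q\ge s^{k/10}/2$.
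\end{proof}

\section{Halfspaces do not improve the exponent of the running time}

Theorem~\ref{thm:upper} raises the question of whether unions of halfspaces also allow running time $2^{\tilde O(n^{1/3})}$. Under ETH they do not. A DNF is \emph{read-once} if no variable occurs in it twice.

\begin{theorem}\label{thm:time}
Assume ETH, and let $0<\epsilon<1/2$. No deterministic algorithm EQ-learns read-once monotone DNF using unions of halfspaces in time $2^{O(n^{1/2-\epsilon})}$.
\end{theorem}

Membership queries must be excluded here, since they make monotone DNF properly learnable in polynomial time~\cite{Ang88}.

We start from a standard consequence of the sparsification lemma~\cite{IPZ}, PCPs of quasilinear length~\cite{BS,Dinur}, and the reduction to bounded occurrences~\cite{PY}.

\begin{fact}\label{fact:gap}
There are constants $\eta>0$ and $d_0$ with the following property. Consider 3-CNF formulas with $N$ clauses in which each variable occurs at most $d_0$ times. Call such a formula \emph{far} if every assignment falsifies at least $\eta N$ clauses. Under ETH, there is no $\zeta>0$ for which satisfiable formulas can be distinguished from far ones in time $2^{O(N^{1-\zeta})}$.
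\end{fact}

We turn such a formula into a constraint system over a large alphabet. A \emph{test} on a set $V$ of positions consists of a \emph{scope} $X\subseteq V$ and a set of \emph{passing} labelings $X\to\Z_A$. We identify a labeling with its graph, a subset of $V\times\Z_A$. In this section and Appendix~\ref{app:lists}, $\tilde O$ hides powers of $\log N$ that may depend on the constant $\ell$.

\begin{lemma}\label{lem:lists}
Fix an integer $\ell\ge6$. Let $\psi$ be a formula as in Fact~\ref{fact:gap}, with $N$ large, and put $D=\lceil(3N)^{1/\ell}\rceil$ and $A=D^{\ell-3}$. In time $2^{\tilde O(D^{\ell-2})}$ one can construct a set $V$ of $v=\tilde O(D^\ell)$ positions, an integer $\Delta=\tilde O(D)$, and a list of $2^{\polylog N}$ tests with the following properties.
\begin{enumerate}
\item[(a)] Every scope has at most $\Delta$ positions. Every position is in the scope of at most a $\Delta/v$ fraction of the tests.
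\item[(b)] If $\psi$ is satisfiable, there are $A$ pairwise disjoint labelings of $V$, each of which passes every test.
\item[(c)] If $\psi$ is far and $B\subseteq V\times\Z_A$ has size at most $vA/(10\Delta)$, then at least half of the tests have no passing labeling contained in $B$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:lists}. Property (c) is a form of the list unsatisfiability studied for constant-size lists in~\cite{BK,GRS}. We need lists nearly as large as the alphabet, with a nearly linear number of positions. The proof adapts the decoding method for tensor codes of Gopalan, Guruswami and Raghavendra~\cite{GGR}, in the local form given by Hemenway, Ron-Zewi and Wootters~\cite{HRW}.

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Let $\ell=\lceil3/\epsilon\rceil$, and apply Lemma~\ref{lem:lists} to a formula $\psi$. Create a block of $m=32\Delta$ variables for each of the $M=vA$ elements of $V\times\Z_A$. The number of variables is $n=Mm=\tilde O(D^{2\ell-2})$, so $n\le D^{2\ell}$ for large $N$.

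Call $x^S$ \emph{positive} if $|S|=a$, where $a=A-1$. Call an assignment $z$ \emph{negative} if, for some test, every passing labeling contains a block broken by $z$. A negative assignment stays negative when ones are changed to zeros. A hypothesis is \emph{consistent} if it covers every positive assignment and no negative one.

Suppose $\psi$ is satisfiable. For each labeling in (b), form the term that requires its blocks to be intact. The OR of these $A$ terms is a read-once monotone DNF $\phi$. It covers every positive assignment, because $A-1$ blocks cannot meet $A$ disjoint labelings. It covers no negative assignment, because each of the labelings passes every test. So $\phi$ is consistent.

Suppose now that $\psi$ is far. Let $g$ be a halfspace that covers no negative assignment and a fraction $\delta>0$ of the positive ones. Let $x^S$ be uniform among the positive assignments covered by $g$. Let $p_j=\Pr[j\in S]$ and $B=\{j:p_j<a/(8M)\}$. We claim that $|B|>M/(10\Delta)$.

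If not, choose a uniformly random test among those with no passing labeling contained in $B$. Let $X$ be its scope. Start from the all-ones assignment, and place one uniformly random zero in each block of $(X\times\Z_A)\setminus B$. The result is negative. The blocks of $B$ contain no zeros. By (a) and (c), a variable in a block $j\notin B$ is 0 with probability at most
\[
\frac{2\Delta}{vm}=\frac1{16v}\le\frac a{8M}\le p_j .
\]
By independently setting further variables to 0, we can make this probability exactly $p_j$ for every variable of every block $j$. This gives a random negative assignment with the same mean as $x^S$, contradicting Fact~\ref{fact:mean}.

The claim and Lemma~\ref{lem:rare} give $\delta<2e^{-a/(40\Delta)}$. So if $\psi$ is far, every consistent union of halfspaces has size greater than $\frac12e^{a/(40\Delta)}$. For large $N$ this exceeds $2^{D^{\ell-5}}$.

Next we observe that consistency can be checked, and a misclassified assignment found, in time $2^{\tilde O(D^{\ell-1})}$ times a polynomial in the length of the hypothesis. There are at most $M^A$ positive assignments, which we enumerate. Whether a given test makes $z$ negative depends on at most $\Delta Am=\tilde O(D^{\ell-1})$ variables. The negative assignments are therefore a union of $2^{\tilde O(D^{\ell-1})}$ subcubes, which we also enumerate. To decide whether a halfspace meets a subcube, we set each free variable according to the sign of its weight.

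Finally, suppose a learner as in the theorem exists. Its time bound is $2^{O(n^{1/2-\epsilon})}\le2^{O(D^{\ell-6})}$. Simulate it for this many steps. If it queries or outputs a consistent hypothesis, report that $\psi$ is satisfiable. Answer every other query with a misclassified assignment. If no consistent hypothesis appears, report that $\psi$ is far.

If $\psi$ is satisfiable, all our answers are valid counterexamples for the target $\phi$, so a consistent hypothesis appears in time. If $\psi$ is far, the learner does not have time to write one down. The whole procedure takes time $2^{\tilde O(D^{\ell-1})}=2^{\tilde O(N^{1-1/\ell})}$, contradicting Fact~\ref{fact:gap}.
\end{proof}

\appendix

\section{Learning models}\label{app:models}

The learner knows $n$ and $s$, and must output a hypothesis equivalent to an unknown $s$-term DNF $\phi$. An equivalence query $h$ is answered with ``yes'' if $h\equiv\phi$, and otherwise with an adversarially chosen $x$ such that $h(x)\ne\phi(x)$. A membership query $x$ is answered with $\phi(x)$. A randomized learner must succeed with probability at least $2/3$ for every target and every valid oracle.

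Restrictions on hypotheses apply both to the queries and to the output. The \emph{query complexity} is the number of queries plus the total size of all hypotheses. In statements about running time, a hypothesis is written out as a list of halfspaces with integer weights in binary.

ETH asserts that, for some $c_0>0$, no deterministic algorithm decides 3-SAT on $N$ variables in time $O(2^{c_0N})$.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:rare}}\label{app:rare}

Let $B=\{j:p_j<a/(8M)\}$, which we may assume is nonempty, and let $\kappa=a|B|/M=\E|S\cap B|$. Given $\mathcal E$, the mean of $|S\cap B|$ is at most $\kappa/8$. By Markov's inequality, $|S\cap B|\le\kappa/4$ has conditional probability at least $1/2$. The Chernoff bound holds for sampling without replacement~\cite{Hoe}, and shows that the unconditional probability is at most $e^{-(3/4)^2\kappa/2}\le e^{-\kappa/4}$. Hence $\delta/2\le e^{-\kappa/4}$, which rearranges to the stated bound. \qed

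\subsection{Proof of Lemma~\ref{lem:lists}}\label{app:lists}

Let $D'=\lceil D\log A\rceil+1$ and $\Lambda=AD'+2$. We may assume $A\ge16$. A \emph{box} is a product of $D'$ subsets of $\Z_A$, each of size at most $A/2$. We first derandomize the usual random construction of a list-recoverable code.

\begin{claim}\label{claim:code}
In time $2^{O(AD')}$ one can construct a map $\mathrm{Enc}:\Z_A^D\to\Z_A^{D'}$ such that the codewords of distinct messages agree in fewer than $D'/2$ places, and every box contains at most $\Lambda$ codewords.
\end{claim}

\begin{proof}
We choose the $A^D\le2^{D'-1}$ codewords one at a time. A word is \emph{allowed} if it agrees with each earlier codeword in fewer than $D'/2$ places. One codeword rules out a fraction at most $2^{D'}A^{-D'/2}\le2^{-D'}$ of all words, so at least half of the words are always allowed. A random allowed word thus lies in a given box with probability at most $2^{1-D'}$.

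Let $\Phi$ be the sum over all boxes of $2^i$, where $i$ is the number of codewords chosen so far in that box. Initially $\Phi\le2^{AD'}$. At each step some allowed word multiplies $\Phi$ by at most $1+2^{1-D'}$, and we find one by exhaustive search. At the end $\Phi\le e\,2^{AD'}$, so no box contains more than $\Lambda$ codewords.
\end{proof}

\noindent{\bf Positions.}
Let $V$ be the disjoint union of the sets $V_i=[D']^i\times[D]^{\ell-i}$ for $0\le i\le\ell$. Then $v=\tilde O(D^\ell)$ and $D^\ell=\Theta(N)$. Identify the variables of $\psi$, of which there are at most $3N$, with distinct positions in $V_0$.

For $1\le i\le\ell$, a \emph{line of level $i$} is a pair $(u,y)\in[D']^{i-1}\times[D]^{\ell-i}$. Its \emph{inputs} are the $D$ positions $(u,\cdot,y)$ of $V_{i-1}$, and its \emph{outputs} are the $D'$ positions $(u,\cdot,y)$ of $V_i$. A labeling \emph{respects} the line if the labels of the outputs are the encoding of the labels of the inputs. Each position outside $V_0$ is an output of exactly one line. So there are at most $v$ lines, and every labeling of $V_0$ extends to a labeling of $V$ that respects all of them.

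\medskip
\noindent{\bf Tests.}
Put
\[
r=\lceil\log(20vA\Lambda^2)\rceil\qquad\text{and}\qquad q=\lceil\eta^{-1}\ln(20A^{r^\ell+1})\rceil .
\]
Both are $\polylog N$. There is one test for each choice of sequences $R_1,\dots,R_\ell\in[D']^r$ and clauses $C_1,\dots,C_q$ of $\psi$. In a uniformly random test, all of these choices are independent and uniform. We also write $R_i$ for the set of entries of $R_i$.

Given $R=(R_1,\dots,R_\ell)$, the \emph{cone} of $x\in V_0$ consists of the lines
\[
\big(u,(x_{i+1},\dots,x_\ell)\big),\qquad1\le i\le\ell,\quad u\in R_1\times\dots\times R_{i-1},
\]
together with their inputs and outputs. It contains $x$. It also contains the \emph{root} $R_1\times\dots\times R_\ell\subseteq V_\ell$, which does not depend on $x$.

The scope of a test is the set of positions in the cones of the variables of $C_1,\dots,C_q$. A labeling $\lambda$ of the scope passes if there is a shift $c\in\Z_A$ such that $\lambda-c$ respects all lines of these cones, gives these variables values in $\{0,1\}$, and satisfies $C_1,\dots,C_q$.

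\medskip
\noindent{\bf Property (a).}
A scope has at most $3q\ell r^\ell(D+D')=\tilde O(D)$ positions. Consider a line $(u,y)$ of level $i$. At most $D^i$ variables have suffix $y$, and they occur in at most $d_0D^i$ clauses. So a random test uses this line with probability at most
\[
(r/D')^{i-1}\cdot qd_0D^i/N=\tilde O(D)/v .
\]
Each position belongs to at most two lines, so (a) holds for some $\Delta=\tilde O(D)$. There are $2^{\polylog N}$ tests, and each scope has at most $A^\Delta$ labelings. Together with Claim~\ref{claim:code}, this gives the stated construction time.

\medskip
\noindent{\bf Property (b).}
Label $V_0$ by a satisfying assignment, with zeros in the unused positions. Extend it to a labeling $\lambda$ that respects every line. The labelings $\lambda+c$, for $c\in\Z_A$, are pairwise disjoint and pass every test.

\medskip
\noindent{\bf Property (c).}
For $p\in V$, let $B_p$ be the set of labels that $B$ pairs with $p$. At most $2|B|/A\le v/(5\Delta)$ positions have $|B_p|>A/2$. Replace their sets $B_p$ by the empty set. By (a), this affects at most $1/5$ of the tests. It now suffices to show that at most $1/10$ of the tests have a passing labeling contained in the modified $B$.

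For a line and a shift $c$, the sets $B_p-c$ at the outputs of the line form a box. Call the codewords in this box \emph{candidates}. There are at most $\Lambda$ of them. Say that $R$ is \emph{good} if, for every $i$, every line of level $i$ and every $c$, no two distinct candidates agree on all of $R_i$. By Claim~\ref{claim:code} and a union bound, $R$ fails to be good with probability at most $vA\Lambda^22^{-r}\le1/20$.

Fix a good $R$, a shift $c$, and a labeling $\tau$ of the root. Call a labeling $\sigma$ of the cone of $x$ \emph{admissible} if it respects the lines of the cone, agrees with $\tau$ on the root, and has $\sigma(p)+c\in B_p$ at every position $p$ of the cone. We show by downward induction on $i$ that any two admissible labelings agree on
\[
X_i=R_1\times\dots\times R_i\times\{(x_{i+1},\dots,x_\ell)\}\subseteq V_i .
\]
The set $X_\ell$ is the root, so they agree there. Suppose they agree on $X_i$, and consider a line of level $i$ in the cone. The two labelings of its outputs are candidates that agree on $R_i$, so they are equal. Since $\mathrm{Enc}$ is injective, the two labelings of its inputs are equal too. The inputs of these lines include all of $X_{i-1}$, which completes the induction.

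As $X_0=\{x\}$, all admissible labelings give $x$ the same value. Let $\xi_{c,\tau}(x)$ be this value if it exists and lies in $\{0,1\}$, and let it be 0 otherwise. As $c$ and $\tau$ vary, we obtain at most $A^{r^\ell+1}$ Boolean assignments $\xi_{c,\tau}$. They depend on $R$ and $B$, but not on $C_1,\dots,C_q$.

Suppose the test has a passing labeling $\lambda\subseteq B$, with shift $c$. Let $\tau$ be the restriction of $\lambda-c$ to the root. Then $\lambda-c$ is admissible on each cone of the test, so $\xi_{c,\tau}$ satisfies $C_1,\dots,C_q$. Since $\psi$ is far, the probability that some $\xi_{c,\tau}$ does so is at most $A^{r^\ell+1}(1-\eta)^q\le1/20$. Adding the probability that $R$ is not good gives the required bound of $1/10$. \qed

\end{document}
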